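# Higher Order Variation Budgets in Stochastic Convex Optimization: Minimax Rates with Full Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic regret when a learner observes independent random convex losses in full and their means drift smoothly. Drift is measured by $\mathcal V_k$, the total variation of the $k$th time derivative of the mean loss. For every order $k\ge1$, budget $1\le V\le n^{k+1}$ and gradient Lipschitz constant $1\le L\le\infty$, we prove that the dimension-free minimax regret over $n$ rounds is

$$\Theta\Big(\min\Big\{n^{3/5}V^{\frac{2}{5k+5}},\ n^{\frac{k+3}{2k+4}}(LV)^{\frac1{2k+4}}\Big\}\Big).$$

The lower bound is statistical: it holds even for a learner that sees all $n$ loss functions in advance. For non-smooth losses, no learner can benefit from differences of order above two. For smooth losses, third and fourth differences give no improvement, but fifth differences do. For smooth and strongly convex losses the minimax rate is $\Theta((nV)^{1/(k+2)})$. The classical non-parametric rates return, in every dimension, if drift is measured on gradients instead of values. One polynomial time algorithm, which replays past losses with signed weights, attains all these rates without knowing $k$, $V$ or $L$.

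## 1 INTRODUCTION

In non-stationary stochastic convex optimization, a learner picks a point $p_t$ from a convex set $\mathcal W\subset\mathbb R^d$ in each round $t\in[n]$. A random convex loss $\ell_t$ is then drawn, independently of the past, and the *entire function* is revealed. With $f_t:=\mathbb E\ell_t$, the dynamic regret is

$$R_n:=\sum_{t=1}^n\Big(\mathbb E f_t(p_t)-\min_{w\in\mathcal W}f_t(w)\Big).\tag{1}$$

Equivalently, $R_n$ is the largest expected regret against any fixed comparator sequence. Supervised learning under distribution drift is the standard example. There $\ell_t$ is the loss on the $t$th data point, which the learner may store and evaluate again wherever it likes.

Baby and Wang (2023) showed that regret improves when non-stationarity is measured by second differences of the comparators instead of first differences. They also asked more broadly which kinds of smoothness from non-parametric regression yield fast dynamic regret. We study this question for the other standard measure of non-stationarity, the variation budget of Besbes et al. (2015).

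**Higher order variation budgets.** Let $Df_t=f_{t+1}-f_t$. Define the *value variation* and the *gradient variation* of order $k$ by

$$\mathcal V_k:=n^k\sum_t\sup_{w\in\mathcal W}|D^{k+1}f_t(w)|,\qquad \mathcal G_k:=n^k\sum_t\sup_{w\in\mathcal W}\|D^{k+1}\nabla f_t(w)\|.$$

The classical budget is $\mathcal V_0$. If $f_t=F(t/n,\cdot)$ and $F$ has a bounded time derivative of order $k+1$, then $\mathcal V_k=O(1)$.

**Why comparator variation does not settle this.** Smoothly drifting losses need not have smoothly drifting minimizers. The losses $f_t(w)=F(w)-tw/n$ are affine in time. Their minimizers $(F')^{-1}(t/n)$ can nevertheless have second order path variation of order $n$, even when $F$ is smooth and strongly convex.

**The rate suggested by regression.** Averaging over $h$ rounds with a higher order kernel gives noise $h^{-1/2}$ and bias $(h/n)^{k+1}$. Balancing them suggests regret $n^{(k+2)/(2k+3)}$, which is correct in fixed dimension. However, a kernel that cancels second order bias must have negative weights, and these destroy convexity. In high dimension, convex problems are learnable even though uniform convergence fails (Shalev-Shwartz et al., 2010), so there may be nothing to replace the lost convexity.

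**Central question and summary of results.**

> *How much temporal smoothness can a learner exploit in high dimensional convex optimization, given complete access to its data and unlimited computation?*

The table gives the exponent of $n$ in the minimax regret under a unit budget. "Smooth" means $L=1$. The last row is tight up to logarithms and the others up to constants.

| Losses | Budget | $k=1$ | $2$ | $3$ | $4$ | $5$ | $k\to\infty$ |
|---|---|---|---|---|---|---|---|
| convex | $\mathcal V_k$ | 3/5 | 3/5 | 3/5 | 3/5 | 3/5 | 3/5 |
| convex, smooth | $\mathcal V_k$ | 3/5 | 3/5 | 3/5 | 7/12 | 4/7 | 1/2 |
| convex | $\mathcal G_k$ | 3/5 | 4/7 | 5/9 | 6/11 | 7/13 | 1/2 |
| strongly convex, smooth | $\mathcal V_k$ | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 | 0 |
| strongly convex | $\mathcal G_k$ | 1/5 | 1/7 | 1/9 | 1/11 | 1/13 | 0 |

- Our main contribution is the lower bound for convex losses (Theorem 1). It shows that the second order limit of non-negative kernels binds *every* learner on non-smooth problems. It also determines how far smoothness relaxes that limit.
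- We give an algorithm that matches the lower bound for all $k$, $V$ and $L$ simultaneously (Theorem 2).
- We obtain the corresponding rates for curved losses and for gradient variation (Theorems 4 and 5). In particular, the trend filtering rate $\tilde O(n^{1/(2k+3)}V^{2/(2k+3)})$ holds for all strongly convex losses with $\mathcal G_k\le V$, with no assumption on the minimizers.

## 2 RELATED WORK

Besbes et al. (2015) proved the rates $n^{2/3}\mathcal V_0^{1/3}$ for convex losses and $\sqrt{n\mathcal V_0}$ for strongly convex losses under noisy gradient feedback. Zhang et al. (2018) obtained them adaptively, up to logarithms, and Chen et al. (2019) treated other norms of the first differences. For comparator variation, Wang et al. (2026) extended the result of Baby and Wang (2023) to every order. As explained above, those results do not determine the rates under $\mathcal V_k$ or $\mathcal G_k$.

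For finitely many actions with Hölder-$\beta$ drift, Jia et al. (2023) obtained $n^{3/5}$ at $\beta=2$, and Suk (2024) obtained $n^{(\beta+1)/(2\beta+1)}$ for all $\beta$. Every order of smoothness helps in that setting. Our $n^{3/5}$ upper bound rests on the fact that a stale minimizer is suboptimal only to second order. Versions of this fact appear in work on regularization paths (Mairal and Yu, 2012) and on weighted risk minimization (Brock and Nagler, 2026).

The lower bounds take a maximum over a random subset of nearly orthogonal vectors. This device is due to Feldman (2016), following Shalev-Shwartz et al. (2010), and was used there to defeat empirical risk minimization. We use it to conceal part of the mean loss from all learners. The hardness of optimizing approximately convex functions (Singer and Vondrák, 2015; Risteski and Li, 2016) is related in spirit, but those bounds count oracle queries.

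## 3 THE ALGORITHM

The algorithm takes a strong convexity parameter $\mu\in[0,1]$, where $\mu=0$ means plain convexity. Fix $w_0\in\mathcal W$ and let $\Pi$ be the projection onto $\mathcal W$.

> **Figure 1: Replay$(r,h)$ at round $t$.**
>
> 1. Set $h_t=\min\{h,\lfloor (t-1)/r\rfloor\}$ and $x_1=w_0$. If $h_t=0$, output $w_0$.
> 2. For $i=1,\dots,h_t$, let $s_{i,a}=t-i-ah_t$ for $a=0,\dots,r-1$, and set
> $$\alpha_{i,a}=\prod_{b\ne a}\frac{t-s_{i,b}}{s_{i,a}-s_{i,b}},\qquad g_i=\sum_a\alpha_{i,a}\nabla\ell_{s_{i,a}}(x_i),\qquad x_{i+1}=\Pi(x_i-\gamma_ig_i).$$
> Use $\gamma_i=h_t^{-1/2}$ if $\mu=0$, and $\gamma_i=4/(\mu(i+1))$ otherwise.
> 3. Output the average of $x_1,\dots,x_{h_t}$. Use uniform weights if $\mu=0$, and weights proportional to $i$ otherwise.

> **Figure 2: FS-Replay.**
>
> 1. For every power of two $h\le n$, run the following experts: Replay$(r,h)$ for $2\le r\le 2+\log_2n$, and projected online gradient descent OGD$(h)$ with step size $h^{-1/2}$.
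> 2. Start with uniform weights on these $K$ experts. Play the weighted average of their predictions.
> 3. After seeing $\ell_t$, multiply each weight by $e^{-\kappa\ell_t(x)}$, where $x$ is that expert's prediction, and normalize. Then mix with the uniform distribution at rate $1/n$. Use $\kappa=\sqrt{\log n/n}$ if $\mu=0$, and $\kappa=\mu/4$ otherwise.

The $\alpha_{i,a}$ are Lagrange weights, so they extrapolate polynomials of degree less than $r$ exactly to time $t$. Each past loss is used at most once in a replay. Hence $g_i$ is a fresh estimate of $\nabla f_t(x_i)$, and we never need the signed combination of losses to be convex. Figure 2 is Fixed Share (Herbster and Warmuth, 1998). A round takes $\tilde O(n)$ gradient evaluations and projections.

## 4 MAIN RESULTS

We always assume A1 and A2. We use A3 and A4 only where stated.

**A1.** $\mathcal W$ is a closed convex subset of the Euclidean unit ball.

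**A2.** The losses $\ell_t$ are independent and convex, with subgradients $\|\nabla\ell_t\|\le1$ on $\mathcal W$. We write $\nabla f_t=\mathbb E\nabla\ell_t$.

**A3.** $\nabla f_t$ is $L$-Lipschitz on $\mathcal W$, where $1\le L\le\infty$. The case $L=\infty$ imposes nothing.

**A4.** For some $\mu\in(0,1]$ and all $u,w\in\mathcal W$, we have $\ell_t(u)\ge\ell_t(w)+\langle\nabla\ell_t(w),u-w\rangle+\frac\mu2\|u-w\|^2$.

Throughout, $k\ge1$ and $1\le V\le n^{k+1}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $k$ and, under A4, on $\mu$. Lower bounds are for $n\ge n_0(k)$. An *offline* learner may use all of $\ell_1,\dots,\ell_n$ to choose each $p_t$, and is still scored by Eq. (1). Define

$$\mathfrak R:=\min\Big\{n^{3/5}V^{\frac{2}{5k+5}},\ n^{\frac{k+3}{2k+4}}(LV)^{\frac1{2k+4}}\Big\}.$$

**Theorem 1.** *Let $\mathcal W$ be the unit ball in dimension $d\ge n^{4k+15}$. For every learner, even a randomized offline one, there is an instance satisfying A1–A3 and $\mathcal V_k\le V$ on which $R_n\gtrsim\mathfrak R$. In this instance every realized loss is also $L$-smooth.*

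**Theorem 2.** *Under A1–A3 and $\mathcal V_k\le V$, FS-Replay with $\mu=0$ has $R_n\lesssim\mathfrak R$ in every dimension.*

**Remark 3 (when higher orders help).** For $V=1$, the second term of $\mathfrak R$ is smaller than the first exactly when $L<n^{(k-3)/5}$. This never happens for $k\le3$.

**Theorem 4 (curved losses).**

*(a) Under A1–A4 and $\mathcal V_k\le V$, FS-Replay has $R_n\lesssim(nLV)^{1/(k+2)}$.*

*(b) Take $\mathcal W$ as in Theorem 1, $\mu=1/2$ and $L=1$. Every learner, even an offline one, has $R_n\gtrsim(nV)^{1/(k+2)}$ on some such instance.*

*(c) If instead $L=\infty$, every online learner has $R_n\gtrsim n^{1/4}V^{3/(4k+4)}$ on some such instance.*

Part (c) shows that smoothness is needed for the exponent to vanish as $k$ grows.

**Theorem 5 (gradient variation).** *Suppose $\mathcal G_k\le V$. In every dimension, FS-Replay with $\mu=0$ has*

$$R_n\lesssim n^{\frac{k+2}{2k+3}}V^{\frac1{2k+3}}.$$

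*Under A4, FS-Replay with parameter $\mu$ has*

$$R_n\lesssim n^{\frac1{2k+3}}V^{\frac2{2k+3}}\log^2n.$$

*Apart from the factor $\log^2 n$, both bounds are optimal already for $d=1$, with $\mu=1/2$ in the second.*

**Remark 6 (high dimension is necessary).** Suppose one minimizes the signed empirical loss $h_t^{-1}\sum_{i,a}\alpha_{i,a}\ell_{s_{i,a}}$ directly. Uniform convergence and Lemma 8 below give regret $\lesssim n\sqrt{d/h}+nV(h/n)^{k+1}$. For fixed $d$, optimizing $h$ recovers the rate suggested by regression.

### 4.1 Proof Summary of Theorem 1

Take $V=1$ and $L=\infty$. We place $n/h$ independent learning problems at times $t_j$ spaced $h$ apart. Problem $j$ has a secret direction that lowers the loss by about $\varepsilon\asymp h^{-1/2}$ near time $t_j$. The $h$ samples near $t_j$ do not suffice to find it.

The difficulty is that temporal smoothness forces this direction to affect $f_t$ long before and after $t_j$. We must stop those other samples from revealing it. We show that a convex function can be sampled without revealing a direction, provided it is minimized at zero along that direction.

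Let $y$ be the coordinate along the secret direction and let $z$ be a public coordinate. We use

$$\phi_\lambda(z,y)=\lambda(|z|+|y|)^2+\varepsilon\Big[\big(|z-\tfrac12|+|y|\big)^2-y-\tfrac14\Big].\tag{2}$$

For $\lambda\ge\varepsilon$, this function is minimized at $y=0$ for every $z$. For $\lambda\le\varepsilon/8$, knowing the direction is worth $\Omega(\varepsilon)$. We let $\lambda$ follow a parabola in time that dips below $\varepsilon$ only near $t_j$. The mean loss is then essentially a quadratic polynomial in time, yet the secret can be learned only during the dip.

The coordinate $z$ makes the large part of the gradient proportional to the norm of $(z,y)$. This lets us add up all the problems and keep a bounded Lipschitz constant, provided $\varepsilon(n/h)^2\lesssim1$. The choice $h=n^{4/5}$ gives regret $n\varepsilon\asymp n^{3/5}$.

For finite $L$, smoothing the samples perturbs the mean by about $\varepsilon^2/L$ on time scale $h$. Charging this perturbation to the budget gives the second term of $\mathfrak R$. Appendix B has the full proof.

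## 5 CONCLUSION

We determined the dimension-free minimax regret of convex learning under variation budgets of every order $k\ge1$. The online and offline rates agree, as they do in trend filtering. Under value variation, however, they differ polynomially from the rates of regression. Two questions remain open: the exact rate for non-smooth strongly convex losses under $\mathcal V_k$, and the rates between fixed dimension and the dimension used in Theorem 1.

## A Analysis

In both appendices we write

$$r=k+1,\qquad\Delta=V/n^r,\qquad T=\Delta^{-1/r}\in[1,n].$$

In this notation, $\mathfrak R=n\min\{T^{-2/5},(L\Delta)^{1/(2r+2)}\}$.

For a sequence $F$ in a normed space and an integer interval $I$, let

$$\nu_F(I)=\sum_{s:[s,s+r]\subseteq I}\|D^rF_s\|.$$

Functions on $\mathcal W$ carry the supremum norm. The two budgets then read $\nu_f([n])\le n\Delta$ and $\nu_{\nabla f}([n])\le n\Delta$. Each round contributes at most $2$ to the regret, so we may assume $n\ge2^r$. The order $r$ is then among those used by FS-Replay.

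**Lemma 7 (aggregation).** *If $\mu=0$, the regret of FS-Replay exceeds that of any expert by $O(\sqrt{n\log n})$. Under A4, it exceeds that of any deterministic sequence of experts with $J$ switches by $O((J+1)\log n)$.*

*Proof.* Let $\pi_e$ and $x_e$ be the weights and predictions in round $t$, and let $m_t=-\kappa^{-1}\log\sum_e\pi_e\exp(-\kappa\ell_t(x_e))$. Fixed Share is exponential weighting over expert sequences. A sequence with $J$ switches has prior mass at least $e^{-1}(nK)^{-J-1}$. So $\sum_tm_t$ exceeds its loss by $O((J+1)\log n/\kappa)$.

Convexity and Hoeffding's lemma give $\ell_t(p_t)\le m_t+\kappa/2$. Under A4, put $s_e=\kappa\langle\nabla\ell_t(p_t),x_e-p_t\rangle\in[-\frac12,\frac12]$. Then

$$\exp\big(-\kappa(\ell_t(x_e)-\ell_t(p_t))\big)\le\exp(-s_e-s_e^2)\le1-s_e.$$

Since $\sum_e\pi_es_e=0$, we get $\ell_t(p_t)\le m_t$. All predictions in round $t$ are independent of $\ell_t$, so taking expectations finishes the proof. ∎

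**Lemma 8 (discrete Taylor formula).** *If $|I|\ge r$, there is a polynomial $P$ of degree less than $r$ such that $\|D^j(F-P)_s\|\le|I|^{r-1-j}\nu_F(I)$ whenever $0\le j<r$ and $[s,s+j]\subseteq I$.*

*Proof.* Let $P$ interpolate the first $r$ values of $F$ on $I$. The differences of $F-P$ of order less than $r$ vanish at the left endpoint, and $D^r(F-P)=D^rF$. Sum repeatedly. ∎

**Lemma 9 (one replay).** *Suppose $h_t\ge1$. Put $I=[t-rh_t,t]$, $\delta_t=h_t^{r-1}\nu_f(I)$ and $\zeta_t=h_t^{r-1}\nu_{\nabla f}(I)$. The output $\bar x$ of Replay$(r,h)$ satisfies*

$$\mathbb Ef_t(\bar x)-\min f_t\lesssim\begin{cases}h_t^{-1/2}+\min\{\sqrt{L\delta_t}+\delta_t,\ \zeta_t\}&\text{if }\mu=0,\\ h_t^{-1}+\min\{L\delta_t,\ \zeta_t^2\}&\text{under A4}.\end{cases}$$

*When $L=\infty$, the entries containing $L$ are omitted.*

*Proof.* The times $s_{i,a}$ are distinct and $|\alpha_{i,a}|\le r^r$. Thus $\|g_i\|\lesssim1$, and the conditional mean of $g_i$ given the earlier steps is $\nabla f_t(x_i)+\nabla E_i(x_i)$, where

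$$E_i=\sum_a\alpha_{i,a}f_{s_{i,a}}-f_t.$$

The weights reproduce polynomials, so Lemma 8 gives $\|E_i\|\lesssim\delta_t$ and $\|\nabla E_i\|\lesssim\zeta_t$. Define

$$\beta=\max_i\sup_{x,u\in\mathcal W}\Big(\langle\nabla E_i(x),u-x\rangle-\frac\mu4\|u-x\|^2\Big).$$

Let $u$ minimize $f_t$ and put $\rho_i=\mathbb E\|x_i-u\|^2$. The projection inequality and (strong) convexity of $f_t$ give

$$\mathbb Ef_t(x_i)-f_t(u)\le\frac{\rho_i-\rho_{i+1}}{2\gamma_i}-\frac\mu4\rho_i+O(\gamma_i)+\beta.$$

For $\mu=0$, averaging yields $O(h_t^{-1/2})+\beta$. For $\mu>0$, the terms in $\rho$ equal $\frac\mu8((i-1)\rho_i-(i+1)\rho_{i+1})$. They telescope after multiplication by $i$, as in Lacoste-Julien et al. (2012), and we obtain $O(1/h_t)+\beta$.

It remains to bound $\beta$. The bound on $\nabla E_i$ gives $\beta\lesssim\zeta_t$, and $\beta\lesssim\zeta_t^2$ if $\mu>0$. Under A3, $E_i$ is $O(L)$-smooth. Comparing its values at $x$ and $x+\theta(u-x)$ gives, for $0<\theta\le1$,

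$$\langle\nabla E_i(x),u-x\rangle\le C\delta_t/\theta+CL\theta\|u-x\|^2.$$

For $\mu=0$, optimizing $\theta$ gives $\beta\lesssim\sqrt{L\delta_t}+\delta_t$. For $\mu>0$, take $\theta=\min\{1,\mu/(4CL)\}$. ∎

**Lemma 10 (gradient descent).** *If $\mathcal V_k\le V$, some expert OGD$(h)$ has regret $O(nT^{-2/5})$.*

*Proof.* We may assume $T\ge4r$. Subtract $f_t(w_0)$ from $f_t$, so that $\|f_t\|\le2$. This at most doubles $\nu_f$. We first show that

$$Q:=\sum_t\|D^2f_t\|+\max_t\|Df_t\|\lesssim n/T^2.\tag{3}$$

The maximum is at most $4/(n-1)$ plus the sum, so it suffices to bound the sum. For $r=2$ this is the budget. For $r\ge3$, cover $[n]$ with bounded overlap by intervals $I$ of length $\lfloor T\rfloor$, so that any three consecutive rounds lie in one interval. The polynomial of Lemma 8 is bounded on $I$ by $2+T^{r-1}\nu_f(I)$. Lagrange interpolation at $r$ integer nodes with spacing of order $T$ bounds its second derivative by $O(T^{-2})$ times this quantity. Hence $\|D^2f_s\|\lesssim T^{-2}+T^{r-3}\nu_f(I)$ on $I$. Summing proves Eq. (3).

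Let $u_t$ minimize $f_t$, let $v_t=f_t(u_t)$, and put $\mathrm{gap}(s,t)=f_s(u_t)-v_s\ge0$. For $a<t\le n-a$,

$$\mathrm{gap}(t+a,t)+\mathrm{gap}(t-a,t)=(f_{t+a}-2f_t+f_{t-a})(u_t)-(v_{t+a}-2v_t+v_{t-a}).$$

Sum over $t$. The first term equals $\sum_{i,j=0}^{a-1}D^2f_{t-a+i+j}(u_t)$ and contributes at most $a^2Q$. The second telescopes to at most $2a$ increments $v_{s+a}-v_s$, each of size at most $aQ$. At most $2a$ pairs at distance $a$ are left over, each with gap at most $2aQ$. Therefore

$$\sum_{|s-t|=a}\mathrm{gap}(s,t)\le7a^2Q.$$

Split $[n]$ into bins with lengths in $[h,2h)$. In each bin, compare OGD$(h)$ with $u_\tau$ for a uniformly random $\tau$ in that bin. The static regret is $O(\sqrt h)$ per bin. The expected gaps total at most $h^{-1}\sum_{a<2h}7a^2Q\lesssim h^2Q$. So the regret is $O(n/\sqrt h+nh^2/T^2)$. Take $h\asymp T^{4/5}$. ∎

**Proof of Theorems 2 and 4(a).** Each $r$th difference occurs in $O(h)$ of the windows in Lemma 9, so $\sum_t\delta_t\lesssim nh^r\Delta$. For $\mu=0$, the Cauchy–Schwarz inequality shows that Replay$(r,h)$ has regret

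$$O\big(\sqrt n+n/\sqrt h+n\sqrt{Lh^r\Delta}+nh^r\Delta\big).$$

Under A4 its regret is $O(\log n+n/h+nLh^r\Delta)$. In both bounds, the first term covers the rounds with $h_t<h$.

If $L\Delta\le1$, take $h\asymp(L\Delta)^{-1/(r+1)}$. This gives $n(L\Delta)^{1/(2r+2)}$ and $n(L\Delta)^{1/(r+1)}$, respectively. If $L\Delta>1$, these bounds are trivial. Now apply Lemma 7, together with Lemma 10 when $\mu=0$. The cost of aggregation is of lower order because $V\ge1$. ∎

**Proof of the upper bounds in Theorem 5.** For $\mu=0$, Replay$(r,h)$ similarly has regret $O(\sqrt n+n/\sqrt h+nh^r\Delta)$. Take $h\asymp\Delta^{-2/(2r+1)}$ and apply Lemma 7.

Under A4 we use a greedy partition like that of Baby and Wang (2023). Split $[n]$ from left to right into $M$ maximal intervals with $|I|^{r-1/2}\nu_{\nabla f}(I)\le1$. Every interval but the last violates this condition when extended by one round, and the extended intervals involve disjoint sets of differences. If $M>1$, Jensen's inequality gives

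$$(M-1)^{r+1/2}(2n)^{1/2-r}\le n\Delta.$$

Hence $M\lesssim n\Delta^{2/(2r+1)}$.

At a round $t\in I=[a,b]$, follow Replay$(r,h)$ with the largest power of two $h$ such that $t-rh\ge a$. If there is none, follow any expert. By Lemma 9 the round costs $O(1/(t-a+1)+1/|I|)$. Each interval therefore costs $O(\log n)$ and uses $O(\log n)$ switches. Lemma 7 gives total regret $O(M\log^2n)$. ∎

## B Proofs of the Lower Bounds

We may assume that $T$ exceeds a large constant depending on $k$. Otherwise, decrease $V$ until it does, which changes the claimed bounds by only a constant factor. Each construction chooses an integer $h\le T/6$ and sets

$$m=2^{12}h,\qquad\varepsilon=m^{-1/2},\qquad\eta=n^{-r-2},\qquad q=\eta^3.$$

### B.1 Concealing a direction

Fix a set $\mathcal U$ of $N=\lceil\eta^{-1}q^{-n}\rceil$ unit vectors in $\mathbb R^{d_0}$ whose pairwise inner products are at most $\eta^2/2$ in absolute value. Random sign vectors and Hoeffding's inequality show that $d_0=O(\eta^{-4}\log N)$ suffices.

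A *block* has variables $\omega=(z,x)$, where $z\in\mathbb R$ and $x=(x_1,\dots,x_m)\in(\mathbb R^{d_0})^m$. Its *secret* consists of independent uniform vectors $u_1,\dots,u_m\in\mathcal U$. Put $v=\varepsilon(u_1,\dots,u_m)$ and $y_i=\langle u_i,x_i\rangle/\varepsilon$. Then $\|v\|=1$ and $m^{-1}\sum_iy_i=\langle v,x\rangle$.

A *mask* $Z_i\subseteq\mathcal U$ contains $u_i$, and contains every other vector independently with probability $q$. For a convex function $\phi:\mathbb R^2\to\mathbb R$, define

$$\Phi[\phi](\omega)=\frac1m\sum_i\phi(z,y_i),\qquad\widehat\Phi[\phi](\omega)=\frac1m\sum_i\max_{u\in Z_i}\phi\big(z,\langle u,x_i\rangle/\varepsilon\big).$$

Let $M_LF(\omega)=\min_{\omega'}\{F(\omega')+\frac L2\|\omega-\omega'\|^2\}$ be the Moreau envelope, with $M_\infty F=F$. For convex $F$, the envelope is convex and $L$-smooth, and $\inf F\le M_LF\le F$. For every $g\in\partial F(\omega)$, it satisfies $\|\nabla M_LF(\omega)\|\le\|g\|$ and $M_LF(\omega)\ge F(\omega)-\|g\|^2/(2L)$.

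We use two kinds of samples, always with fresh masks.

- If $\phi(z,\cdot)$ is minimized at $0$ for every $z$, a **silent sample** of $\phi$ is $M_L\widehat\Phi[\phi]$.
- If $\phi(z,y)+\varepsilon y$ is minimized at $y=0$ for every $z$, a **revealing sample** of $\phi$ is $M_L\widehat\Phi[\phi+\varepsilon y]-\langle u_\iota,x_\iota\rangle$, where $\iota$ is uniform on $[m]$.

**Lemma 11 (mean of a sample).** *Suppose all subgradients of $\phi$ at $(z,y)$ have norm at most $A\|(z,y)\|+B$, where $A,B\lesssim1$ and $B\ge\varepsilon$. Apart from its linear term, a sample has a subgradient of norm at most $A\|\omega\|+2B$ at every $\omega$. For each fixed secret and $\|\omega\|\le1$, its mean $\Psi$ satisfies*

$$-\frac{(A\|\omega\|+2B)^2}{2L}\le\Psi(\omega)-\Phi[\phi](\omega)\le C\eta m.\tag{4}$$

*Moreover, $\Psi\ge\inf\phi$ for a silent sample, and $\Psi\ge\inf(\phi+\varepsilon y)-\varepsilon\langle v,x\rangle$ for a revealing sample.*

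*Proof.* Let $\psi$ be $\phi$ or $\phi+\varepsilon y$, as appropriate. Choose maximizers $u'_i\in Z_i$ and subgradients $(g_i^z,g_i^y)$ of $\psi$ at the corresponding points. Then

$$\Big(\frac1m\sum_ig_i^z,\ \varepsilon g_1^yu'_1,\dots,\varepsilon g_m^yu'_m\Big)\in\partial\widehat\Phi[\psi](\omega).$$

Its norm is at most the root mean square of the $\|g_i\|$, and hence at most $A\|\omega\|+2B$.

Fix $x_i$ with $\|x_i\|\le1$, and suppose $J$ vectors in $\mathcal U$ satisfy $|\langle u,x_i\rangle|>\eta$. Their Gram matrix has norm at most $1+J\eta^2/2$. Thus $J\eta^2\le1+J\eta^2/2$, so $J\le2/\eta^2$. It follows that

$$\mathbb E\max_{u\in Z_i\setminus\{u_i\}}|\langle u,x_i\rangle|\le\eta+2q/\eta^2=3\eta,$$

where an empty maximum is zero. The function $\psi$ is $O(1/\varepsilon)$-Lipschitz on $|z|\le1$, $|y|\le1/\varepsilon$, and $\psi(z,0)\le\psi(z,y_i)$. Therefore

$$0\le\mathbb E\widehat\Phi[\psi](\omega)-\Phi[\psi](\omega)\lesssim\eta/\varepsilon^2=\eta m.$$

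Finally, the linear term has mean $-\varepsilon\langle v,x\rangle=-\Phi[\varepsilon y]$. All claims now follow from the properties of $M_L$. ∎

**Lemma 12 (the secret stays hidden).** *Suppose a learner sees at most $n$ samples from a block, at most $h$ of them revealing. Suppose the functions $\phi$, the kinds of sample and all side information are independent of the block's secret, masks and indices $\iota$. Then every bounded output $x$ satisfies*

$$\mathbb E\langle v,x\rangle\le2^{-5}(\mathbb E\|x\|^2)^{1/2}.$$

*Proof.* Give the learner the functions $\phi$, all masks and all pairs $(\iota,u_\iota)$. These determine the samples.

Consider an index $i$ that is never drawn as $\iota$. Given $u_i=u$, a mask $Z$ has probability $\mathbf 1\{u\in Z\}q^{|Z|-1}(1-q)^{N-|Z|}$. So the posterior of $u_i$ is uniform on the intersection $\mathcal J$ of its masks. The variable $|\mathcal J|-1$ is binomial with $N-1$ trials and success probability at least $q^n$. Hence $\mathbb E|\mathcal J|^{-1}\le1/(Nq^n)\le\eta$.

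The posterior mean of $u_i$ has squared norm at most $|\mathcal J|^{-1}+\eta^2/2$. At most $h$ indices are drawn, so

$$\mathbb E\big\|\mathbb E[v\mid\text{data}]\big\|^2\le h/m+2\eta\le2^{-10}.$$

Apply the Cauchy–Schwarz inequality. ∎

### B.2 Arranging the blocks in time

Put $S=\lfloor T/(3h)\rfloor$ and $T'=3Sh\in[T/2,T]$. Divide the horizon into $\lfloor n/T'\rfloor$ epochs of length $T'$, and measure $t$ from the start of the current epoch. Each epoch has $S$ blocks, with centers $t_j=(S+j)h$ for $j\in[S]$. Every block has its own coordinates and an independent secret. The total dimension is $O(nd_0)\le n^{4k+15}$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ that equals $1$ on $[\frac16,\frac56]$. The loss is

$$\ell_t(w)=\frac\mu2\|w\|^2+c\,\chi(t/T')\sum_{j=1}^S\sigma_{t,j}(\omega_j).\tag{5}$$

Here $\sigma_{t,j}$ is a sample from block $j$, the constant $c=c(k)\le\frac12$ is small, and $\mu\in\{0,\frac12\}$. After the last epoch only the quadratic term remains. We use four facts repeatedly.

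1. The cutoff $\chi(t/T')$ equals $1$ within distance $h/2$ of every center. Taking $\Omega(h)$ such rounds per center gives $\Omega(n)$ rounds in all.
2. The total masking error is $O(\eta mS)=O(n^{-r-1})$, which is $o(\varepsilon^2)$ and $o(\Delta)$.
3. An $r$th difference is an average of $r$th derivatives. So a bound $|\partial_t^rf_t(w)|\lesssim c\Delta$ for real $t$ gives $\mathcal V_k\le V$ when $c$ is small. The cutoff joins consecutive epochs smoothly.
4. Once the secrets are fixed, the losses are independent. It suffices to check the assumptions for each choice of secrets and to bound the regret on average over them.

### B.3 Proof of Theorem 1

Take $\mu=0$ and

$$h=\big\lceil\max\{T^{4/5},(L\Delta)^{-1/(r+1)}\}\big\rceil.$$

Then $\varepsilon S^2\le1$ and $n\varepsilon\asymp\mathfrak R$.

The function $\phi_\lambda$ of Eq. (2) is convex and satisfies the subgradient bound of Lemma 11 with $A=4(\lambda+\varepsilon)$ and $B=3\varepsilon$. It has three further properties.

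**(i)** The function $\phi_\lambda+\varepsilon y$ is minimized at $y=0$ for every $z$, and is at least $-\varepsilon/4$.

**(ii)** If $\lambda\ge\varepsilon$, then

$$\phi_\lambda(z,y)-\phi_\lambda(z,0)\ge2\varepsilon|y|\big(|z|+|z-\tfrac12|\big)-\varepsilon y\ge0,$$

and $\phi_\lambda(z,0)=(\lambda+\varepsilon)z^2-\varepsilon z\ge-\varepsilon^2/(4\lambda)$.

**(iii)** $\phi_\lambda(0,0)=0$ and $\phi_\lambda(\frac12,\frac12)=\lambda-\varepsilon/2$.

Define

$$\lambda_j(t)=\varepsilon\Big(\frac1{32}+\frac{64(t-t_j)^2}{h^2}\Big).$$

To generate $\sigma_{t,j}$, draw a fresh $U$ from a fixed $C^\infty$ density $\varrho$ supported in $[1,2]$, and set $\lambda=U\lambda_j(t)$. Take a silent sample of $\phi_\lambda$ if $\lambda\ge\varepsilon$, and a revealing sample otherwise. The factor $U$ will make the mean a smooth function of time.

A revealing sample requires $|t-t_j|<h/8$. So each block has at most $h$ revealing samples, and each round has at most one.

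**The losses satisfy A2 and A3.** Always $\lambda\lesssim\varepsilon S^2\le1$. The blocks use orthogonal coordinates, so the sum in Eq. (5) is convex and $L$-smooth. By Lemma 11, it has a subgradient of norm $O(1+\varepsilon\sqrt S)=O(1)$ at every point of the unit ball. A small $c$ gives A2 and A3.

**The variation is at most $V$.** Fix $w$ in the unit ball. Write the mean of a sample from block $j$ with parameter $\lambda$ as $\Phi[\phi_\lambda](\omega_j)+e_j(\lambda)$. By Eq. (4),

$$|e_j(\lambda)|\lesssim\frac{\lambda^2\|\omega_j\|^2+\varepsilon^2}{L}+\eta m.$$

Since $\phi_\lambda$ is affine in $\lambda$, the sum $\sum_j\mathbb E_U\Phi[\phi_{U\lambda_j(t)}](\omega_j)$ is a quadratic polynomial in $t$. It is bounded by $O(1)$ on $[0,T']$. Its product with the cutoff therefore has $r$th derivative $O(T^{-r})=O(\Delta)$.

For the remainder, put

$$\bar e_j(\lambda)=\mathbb E_Ue_j(U\lambda)=\int e_j(s)\,\varrho(s/\lambda)\,\frac{ds}{\lambda}.$$

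Differentiating the kernel gives $|\bar e_j^{(i)}(\lambda)|\lesssim\lambda^{-i}\sup_{s\in[\lambda,2\lambda]}|e_j(s)|$ for $i\le r$.

Let $\tau_j=h+|t-t_j|\lesssim T$. Then $\lambda_j\asymp\varepsilon\tau_j^2/h^2$ and $|\lambda_j^{(i)}|\lesssim\lambda_j\tau_j^{-i}$. The chain and product rules give

$$\Big|\partial_t^r\big[\chi(t/T')\,\bar e_j(\lambda_j(t))\big]\Big|\lesssim\tau_j^{-r}\Big[\frac{\varepsilon^2}L\Big(\frac{\tau_j^4}{h^4}\|\omega_j\|^2+1\Big)+\eta m\Big].$$

Now use $\sum_j\|\omega_j\|^2\le1$, $\sum_j\tau_j^{-r}\lesssim h^{-r}$ and $\tau_j^{4-r}\lesssim h^{4-r}+T^{4-r}$. The sum over $j$ is at most a constant times

$$\frac1{Lh^{r+1}}+\frac{T^4}{Lh^5}\,T^{-r}+\eta.$$

Each term is at most $\Delta$, by the choices of $h$ and $\eta$. Hence $\mathcal V_k\le V$ for small $c$.

**The regret is large.** Fix a round with $|t-t_j|\le h/64$. Block $j$ has $\lambda\le\varepsilon/8$. Every other block $j'$ of the epoch has $\lambda\ge62\varepsilon(j-j')^2$. By (i), (ii) and Lemma 11, every $w$ satisfies

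$$\frac{f_t(w)}c\ge-\frac\varepsilon4-\varepsilon\langle v,x\rangle-\sum_{j'\ne j}\frac{\varepsilon}{248(j-j')^2}\ge-\frac{17\varepsilon}{64}-\varepsilon\langle v,x\rangle,$$

where $v$ and $x$ belong to block $j$. Lemma 12 applies even when the learner sees all $n$ losses. It gives $\mathbb Ef_t(p_t)\ge-19c\varepsilon/64$.

Let $w^*$ have $(z,x)=(\frac12,\frac v2)$ in block $j$ and zeros elsewhere. Then $\|w^*\|<1$. By (iii) and Eq. (4),

$$f_t(w^*)\le-24c\varepsilon/64+o(\varepsilon).$$

So each such round costs at least $c\varepsilon/16$. There are $\Omega(n)$ of them, and therefore $R_n\gtrsim n\varepsilon\asymp\mathfrak R$. ∎

### B.4 Proof of Theorem 4(b) and (c)

Take $\mu=\frac12$. In both constructions, the non-quadratic part of Eq. (5) will be $\frac12$-Lipschitz on all of $\mathbb R^d$ for small $c$. This gives A2 and A4, and places the unconstrained minimizer of $f_t$ in the unit ball. Since $f_t$ separates over blocks, the regret in a round is at least the excess loss in any one block.

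**Part (b).** Take $L=1$ and $h=\lceil\Delta^{-1/(r+1)}\rceil$, so that $\varepsilon^2S\le1$. Define

$$\phi^0(y)=\varepsilon(-y)_+,\qquad\phi^1(y)=-\varepsilon\min\{y,\varepsilon\}.$$

Both $\phi^0$ and $\phi^1+\varepsilon y=\varepsilon(y-\varepsilon)_+$ have minimum value zero, attained at $y=0$. Also $|\phi^1-\phi^0|\le\varepsilon^2$.

With probability $\pi_j(t)=\chi(\frac12+(t-t_j)/h)$, let $\sigma_{t,j}$ be a revealing sample of $\phi^1$. Otherwise let it be a silent sample of $\phi^0$. Again each block has at most $h$ revealing samples and each round has at most one. Lemma 11 with $A=0$ and $B=\varepsilon$ gives the Lipschitz bound. The loss is $1$-smooth because $c\le\frac12$.

Let $\Psi_j^0$ and $\Psi_j^1$ be the means of the two samples. The mean of $\sum_j\sigma_{t,j}$ is

$$\sum_j\Psi_j^0+\sum_j\pi_j(t)(\Psi_j^1-\Psi_j^0).$$

By Eq. (4), the first sum is $O(1)$ and $|\Psi_j^1-\Psi_j^0|\lesssim\varepsilon^2$ on the unit ball. The functions $\pi_j$ have disjoint supports. Hence

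$$|\partial_t^rf_t|\lesssim c(T^{-r}+\varepsilon^2h^{-r})\lesssim c\Delta.$$

If $|t-t_j|\le h/3$, then $\pi_j(t)=1$, and the mean loss in block $j$ is at least $\|x\|^2/4-c\varepsilon\langle v,x\rangle$. By Lemma 12, its expectation at the learner's point is at least $-2^{-10}c^2\varepsilon^2$. At $(z,x)=(0,2c\varepsilon v)$ it is at most $-c^2\varepsilon^2+o(\varepsilon^2)$. Thus

$$R_n\gtrsim n\varepsilon^2\asymp(nV)^{1/(k+2)}.$$

**Part (c).** Take $L=\infty$, $h=\lceil T^{3/4}\rceil$ and $\Lambda=3\varepsilon S$. Then $\Lambda\sqrt S\lesssim1$. At time $t$, block $j$ uses

$$\phi(y)=\lambda y_++\Lambda(-y)_+,\qquad\lambda=\varepsilon(t_j-t)/h\in[-\Lambda,\Lambda].$$

This function is convex and $\Lambda$-Lipschitz, and it is affine in $t$. Use a silent sample for $t\le t_j$, a revealing sample for $t_j<t\le t_j+h/2$, and the unmasked function $\Phi[\phi]$ afterwards.

The Lipschitz bound follows as before. By Eq. (4), the mean of $\sum_j\sigma_{t,j}$ is within $o(\Delta)$ of a bounded affine function of $t$. Taking $r$th differences of the two parts separately gives $|D^rf_t|\lesssim c\Delta$.

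Suppose $t_j+h/4\le t\le t_j+h/2$, so that $-\varepsilon/2\le\lambda\le-\varepsilon/4$. An online learner has not yet seen the unmasked function of block $j$, so Lemma 12 applies. The mean loss in that block is at least $\|x\|^2/4-c|\lambda|\langle v,x\rangle$, whose expectation is at least $-2^{-10}c^2\lambda^2$. At $(0,2c|\lambda|v)$ it is at most $-c^2\lambda^2+o(\varepsilon^2)$. Hence

$$R_n\gtrsim n/h\asymp n^{1/4}V^{3/(4k+4)}.\qquad∎$$

### B.5 Proof of the lower bounds in Theorem 5

This is the standard one dimensional testing argument. Let $\mathcal W=[-1,1]$ and $h=\lceil\Delta^{-2/(2r+1)}\rceil$. Split time into bins of length $h$, each with an independent uniform sign $s$. At time $t$ within a complete bin, draw $\xi_t\in\{\pm1\}$ with mean $csh^{-1/2}\chi(t/h)$. In leftover rounds use mean zero. Set

$$\ell_t(w)=\mu w^2/2-\xi_tw/2,\qquad\mu\in\{0,\tfrac12\}.$$

Then $\mathcal G_k\lesssim cn^rh^{-r-1/2}$, which is at most $V$ for small $c$.

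The two possible laws of a bin have Kullback–Leibler divergence $O(c^2)$. By Pinsker's inequality, any learner has $sp_t\le0$ with probability at least $1/4$. In a round with $\chi(t/h)=1$, this event costs $\Omega(h^{-1/2})$ if $\mu=0$ and $\Omega(1/h)$ if $\mu=\frac12$. Summing over rounds gives $n\Delta^{1/(2r+1)}$ and $n\Delta^{2/(2r+1)}$, which are the claimed rates. ∎
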